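# The Factorial Floor of Multi-Robot Deadlock: Continuous Reactive Laws and Sparse Random Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

Grover, Liu and Sycara studied the contact graphs that $N$ planar robots can form in deadlock under decentralized control barrier function quadratic programs (CBF-QPs). They bounded the number of graphs between $(N+1)(N-1)!/2$ and $2^{N(N-1)/2}$, and asked how far their findings extend to other reactive controllers.

We prove that factorial growth is unavoidable for a broad class of laws. These laws are time-invariant, continuous, semialgebraic, translation invariant and of bounded sensing range, and they satisfy mild conditions at contact and at infinity. Robots may be heterogeneous, keep internal states and share them with neighbors. No potential function or nondegeneracy is assumed. Suppose the goals are independent and uniform in a square of side $L\gg N\log N$. Then with high probability this single task has between $C^{-N}N!$ and $C^NN!$ distinct neighbor graphs at deadlock, where limits of arbitrarily slow states count as being at rest.

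In much larger squares, with high probability a task is either degenerate or has at least $N!-1$ deadlocks, and a potential field attains this number. For the original CBF-QP, every task with distinct goals has between $N!/2$ and $C^NN!$ deadlock contact graphs. These results concern the existence of deadlocks, not their stability.

## 1 Introduction

In reactive collision avoidance, each robot computes its velocity from its goal and from the robots nearby. Such controllers scale well, but the team can come to rest before completing its task. Grover, Liu and Sycara [1, 2] analyzed these *deadlocks* for decentralized CBF-QPs and recorded each one by the graph of robots that touch. They found at least factorially many admissible graphs, and for this reason restricted their resolution algorithm to two and three robots. They closed by asking whether their geometric findings carry over to other reactive methods, and what could make a method immune to deadlock.

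One might hope that a better controller has far fewer deadlocks. The usual topological obstruction leaves room for this. The collision-free space has Euler characteristic zero, so the Poincaré–Hopf theorem forces only one equilibrium besides a stable goal. We address three questions:

1. How few deadlock graphs can a continuous reactive controller have?
2. What is the exact minimum number of nondegenerate deadlocks?
3. Where between the bounds of [1] does the count for the CBF-QP lie?

The answers occupy three sections.

1. **Arbitrary Reactive Laws** (Section 4). For every law satisfying Definition 1, a typical task in a square of side $L\gg N\log N$ has $N!$ deadlock graphs, up to a factor $C^{\pm N}$. This is our main result.
2. **The Exact Minimum** (Section 5). For these laws and sufficiently large $L$, a typical task is degenerate or has at least $N!-1$ deadlocks. This number is attained. On the tasks that attain it, a centralized continuous feedback needs only one deadlock.
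3. **The Original CBF-QP** (Section 6). For every task with distinct goals, each labeled path through all the robots is a deadlock contact graph.

**Remark 1:** Short intuitions accompany the main statements. Complete proofs are in the appendix.

## 2 Prior Work

### 2.1 Prior Work on Undesired Equilibria

The controller of [1] builds on the barrier certificates of [3]. Reis, Aguiar and Tabuada [4] showed that CBF-QPs can create stable undesired equilibria. Mestres et al. [5] obtained parity and saddle counts for safety filters with a two-dimensional state. Topological obstructions to navigation go back to Koditschek and Rimon [6]. Obstructions to safe feedback are developed in [7, 8].

For gradient systems one can use Morse theory, as Anderson and Helmke [9] do for formations and Baryshnikov, Bubenik and Kahle [10] do for hard spheres. The Betti numbers of the configuration space of $N$ points in the plane sum to $N!$ [11]. A nonnegative proper Morse potential on that space therefore has at least $N!$ critical points. This classical consequence is the closest result to ours that we know. It does not apply to general vector fields, and it does not say which robots block each other.

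### 2.2 Prior Work on Counting Clusters

Contact graphs of disks are planar, so an upper bound $C^NN!$ for them already follows from planar graph enumeration [12]. Our upper bounds are routine. Brydges and Imbrie [13] proved that the space of connected arrangements of $n$ touching disks has volume $(n-1)!(2\pi)^{n-1}$. Kenyon and Winkler [14] gave an elementary proof based on its independence of the radii. The same factorial appears below. We extract it by Möbius inversion on partitions [15], the device behind cluster expansions in statistical mechanics.

Our contribution is to use *locality* in place of a potential. A local law defines a system for every subteam, so it must satisfy $2^N-1$ index identities. We show that, for sparse random goals, these identities together force factorially many geometrically different deadlocks.

## 3 Reactive Avoidance Control: Review and Model

Robot $i\in[N]$ has position $p_i\in\mathbb R^2$, velocity $u_i$ and goal $g_i$. The tuple $g$ is the *task*. For a safety distance $D>0$, let $h_{ij}=|p_i-p_j|^2-D^2$. The CBF-QP of [1] is

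$$
u_i=\arg\min_u|u-\hat u_i|^2\quad\text{subject to}\quad (p_j-p_i)\cdot u\le\tfrac\gamma4h_{ij}\ \ (j\ne i),\tag{1}
$$

where $\hat u_i=k_i(g_i-p_i)$ and $k_i,\gamma>0$.

For the general model, give each robot an internal state $s_i\in\mathbb R^q$, where $q\ge0$, and write $x_i=(p_i,s_i)$. Each robot also has a constant parameter $\theta_i$ from a fixed semialgebraic set. It may encode gains, an identity or a priority. For a nonempty subteam $S\subseteq[N]$, let $X_S$ be its set of states with all $h_{ij}>0$.

Fix a sensing range $R>D$. For $x\in\overline{X_S}$, the *neighbor graph* $\Gamma(x)$ joins robots at distance at most $R$. Its components are the *clusters*. By comparing areas, its degrees are at most $K=\lfloor(2R/D+1)^2\rfloor$.

**Definition 1.** A *reactive law* is a list of semialgebraic maps $f_0,\dots,f_K$. A robot with neighbors $j_1<\dots<j_m$ evolves by

$$\dot x_i=f_m(z_i,z_{j_1},\dots,z_{j_m}),\qquad z_j=(x_j,g_j,\theta_j).$$

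Let $F_S$ be the resulting vector field when $S$ runs alone. We require the following for every finite team and all goals and parameters.

- **(A1) Continuity.** $F_S$ is continuous on $X_S$.
- **(A2) Translation invariance.** Adding one vector to all positions and goals leaves each $f_m$ unchanged.
- **(A3) Safety.** The sum $\sum_ip_i\cdot u_i$ is bounded below on bounded subsets of $X_S$. Also, $\liminf\dot h_{ij}\ge0$ along every bounded sequence on which $F_S$ is bounded and $h_{ij}\to0$.
- **(A4) No escape.** Let $y_S$ consist of the centroid of the positions and all the internal states. There are $r,\eta>0$, which may depend on the team and task, with the following property. If $\Gamma(x)$ is connected and $|y_S|\ge r$, then $|\dot y_S-\lambda y_S|\ge\eta$ for all $\lambda\ge0$.

Semialgebraic maps include solutions of QPs with polynomial data, piecewise rational formulas and ReLU networks. Condition (A3) holds when speeds are bounded and $\dot h_{ij}\ge-\gamma h_{ij}$. Condition (A4) says that a very distant cluster neither stops nor heads straight away.

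Appendix A.1 verifies Definition 1 for (1) with a speed limit. It also covers the right-hand rule that rotates every $\hat u_i$ through one fixed acute angle.

**Definition 2.** A *rest state* is a limit of states $x^k\in X_{[N]}$ with $F_{[N]}(x^k)\to0$. It is a *deadlock* if $p\ne g$, and its neighbor graph is then a *deadlock graph*. A zero of a vector field is *simple* if the field is $C^1$ near it and has an invertible Jacobian there. A task is *regular* if all its rest states are simple zeros of $F_{[N]}$ in $X_{[N]}$.

If $F_{[N]}$ extends continuously to contact states, its rest states are exactly its equilibria. The limit is needed for laws that do not extend in this way.

A *random task* has independent goals, uniform in $[0,L]^2$. The parameters $\theta_i$ are arbitrary but fixed before the goals are drawn. The constants $C,A,A_1,\dots$ depend only on the law, including $D$, $R$ and $q$.

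## 4 Arbitrary Reactive Laws

**Theorem 1.** *Every reactive law has a constant $C$ such that the following hold for all $N\ge2$ and $L>0$.*

*(a) There are at most $C^NN!$ deadlock graphs, even over all tasks together.*

*(b) With probability at least $1-C(N\log N/L)^2$, a random task has at least $C^{-N}N!$ deadlock graphs. Each of these comes from a deadlock in which every robot has a neighbor and at most $CN/\log N$ robots are within distance $R$ of their goals.*

*(c) With probability at least $1-C^N/L^2$, a random task has at least $C^{-N}N!$ connected deadlock graphs.*

Random goals are mutually collision-free with probability tending to one only when $L\gg N$. Part (b) covers that regime up to a logarithm.

The proof, completed in Appendix A.3, has three steps.

1. We bound the number of graphs and the number of simple zeros per graph (Lemmas 1 and 2).
2. We compute the signed number of zeros of every subteam, after a perturbation that preserves locality (Lemma 3).
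3. We show that disjoint subteams rarely rest near each other, and solve for the signed number of connected zeros (Lemmas 4 and 5).

Write $\Pi(S)$ for the set of partitions of $S$. Decomposing permutations into cycles gives

$$\sum_{\mathcal P\in\Pi(S)}\ \prod_{B\in\mathcal P}(|B|-1)!=|S|!.\tag{2}$$

### 4.1 Graphs and Perturbed Zeros

**Lemma 1.** *For $|S|=n$, at most $A_0^n(n-1)!$ connected graphs, and at most $A_0^nn!$ graphs in all, occur as $\Gamma(x)$ with $x\in\overline{X_S}$. This also holds for $R=D$.*

Take $0<\delta<\min\{1,R^2-D^2\}$ and vectors $v_i\in\mathbb R^{2+q}$ with $|v_i|\le\delta$. Define

$$
G_S=F_S-v_S+\Phi_S,\qquad
\Phi_S=\sum_{i<j\text{ in }S}\varphi(h_{ij})\nabla h_{ij},\qquad
\varphi(h)=\max\{0,h^{-1}-\delta^{-1}\}.
$$

The added repulsion acts only between neighbors, so $G_S$ is still local and translation invariant. The *sign* of a simple zero is the sign of the Jacobian determinant of $-G_S$. Let $Z_S$ be the set of simple zeros with a connected neighbor graph, and let $I_S$ be the sum of their signs.

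**Lemma 2.** *There is $A\ge1$, independent of $g$, $v$ and $\delta$, such that for $|S|=n$ at most $A^n$ simple zeros of $G_S$ share a neighbor graph, and $|Z_S|\le A^n(n-1)!$.*

**Intuition:** Once the graph is fixed, each robot contributes a bounded amount of algebra. Factorially many zeros therefore need factorially many graphs.

**Lemma 3.** *For each task, the following hold for all sufficiently small $\delta$.*

*(a) For almost every $v$, all zeros of all the $G_S$ are simple. For any $v$ with this property, the signs of the zeros of $G_S$ sum to $1$ if $|S|=1$ and to $0$ otherwise.*

*(b) For every $v$, each zero $x$ of $G_{[N]}$ can be assigned a rest state $\bar x$ with $|x-\bar x|<R/4$ and $\Gamma(x)\subseteq\Gamma(\bar x)$. If the task is regular, the assignment can be made injective.*

**Intuition:** Two or more robots can circle a point forever without any equilibrium, so their signed count is zero. Safety makes the added repulsion vanish at the zeros as $\delta\to0$.

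### 4.2 The Signed Count of a Cluster

Now let the task be random. Let the $v_i$ be uniform in the ball of radius $\delta$, independent of each other and of the task. Let $\mathcal E$ be the event that all zeros are simple and the conclusions of Lemma 3 hold. By bounded convergence, $\Pr(\mathcal E)\to1$ as $\delta\to0$. The events and counts we use are semialgebraic in $(g,v)$ by the Tarski–Seidenberg theorem, and hence measurable.

Call states of two disjoint subteams *close* if a robot of one is within $2R$ of a robot of the other. Let $\kappa(B,B')$ be the fraction of pairs in $Z_B\times Z_{B'}$ that are close, or $0$ if there are no pairs.

**Lemma 4.** *For disjoint $B$ and $B'$, we have $\mathbb E\,\kappa(B,B')\le\pi R^2(|B|+|B'|)^4/L^2$.*

**Intuition:** A cluster's resting places move with its own goals and do not depend on the other goals. Two clusters therefore rarely rest in the same place.

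An *assembly* of $S$ is a partition of $S$ together with one element of $Z_B$ for each block $B$. It is *crowded* if two of the chosen elements are close. Every uncrowded assembly is a zero of $G_S$. Let $W_S$ be the number of crowded assemblies.

**Lemma 5.** *There is $A_2\ge1$ such that, for $|S|=n$,*

$$
\mathbb E\,W_S\le\frac{A_2^nn!}{L^2},\qquad
\mathbb E\Big[\mathbf 1_{\mathcal E}\,\big|I_S-(-1)^{n-1}(n-1)!\big|\Big]\le\frac{A_2^nn!}{L^2}.
$$

**Intuition:** Ignore crowding. Two robots resting separately contribute $+1$, so their connected zeros must contribute $-1$. For three robots, the disconnected zeros contribute $1-3$, so the connected ones contribute $+2$. The sequence continues $-6,24,-120,\dots$, whatever the law.

**Takeaway:** Within Definition 1, tuning gains, assigning priorities, or adding memory and communication can change the typical number of deadlock graphs by at most an exponential factor.

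## 5 The Exact Minimum

**Theorem 2.** *Every reactive law has a constant $C$ such that, for $N\ge2$, a random task has both of the following properties with probability at least $1-C^NN!/L^2$.*

*(a) Every partition $\mathcal P$ of the team is the cluster partition of some rest state.*

*(b) If the task is regular, each $\mathcal P$ occurs for at least $\prod_{B\in\mathcal P}(|B|-1)!$ rest states, and there are at least $N!-1$ deadlocks.*

**Intuition:** In a large enough square no assembly is crowded, and the approximation in Lemma 5 becomes exact.

**Theorem 3.** *For any $0<D<R$ there is a reactive law with $q=0$ that has the following property. For each $N\ge2$ there is $c_N>0$ such that, for all large $L$, a random task satisfies both statements below with probability at least $c_N$.*

*(a) It is regular, and its rest states are the goal and exactly $N!-1$ deadlocks.*

*(b) Its closed-loop field can be changed on a compact subset of $X_{[N]}\setminus\{g\}$ into a continuous field with exactly one deadlock, which is simple.*

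**Intuition:** Use a short-range potential field and nearly collinear goals. Every resting cluster is a nearly straight chain, and all chains of the same length have the same sign. Nothing cancels, so the signed count equals the true count. A centralized feedback can go further, because it can cancel zeros that belong to different partitions.

**Takeaway:** The number $N!-1$ in Theorem 2 cannot be increased. It also does not follow from the topology of the collision-free space alone.

## 6 The Original CBF-QP

For (1) itself, we need no randomness, speed limit or limiting notion of rest. As in [1], a *system deadlock* is a state with all $h_{ij}\ge0$ in which $u_i=0$ and $p_i\ne g_i$ for every $i$. Its *contact graph* joins the pairs with $h_{ij}=0$.

**Theorem 4.** *Let $N\ge2$, let the goals be distinct, and let $\gamma,k_1,\dots,k_N>0$. Every labeled path through all $N$ robots is the contact graph of a system deadlock of (1). The task therefore has between $N!/2$ and $C^NN!$ such contact graphs, where $C$ is an absolute constant.*

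**Intuition:** The two end robots press a chain together. Each inner robot is held in place by an arbitrarily slight bend.

**Takeaway:** The factorial bound of [1] counts graphs without fixing the goals. It is tight up to an exponential factor, and factorial growth already occurs within each single task.

## 7 Conclusions

The combinatorial growth found in [1] is shared by every law in Definition 1 on typical sparse tasks. A method that avoids it must violate part of that definition. For example, the resolution algorithm of [1] switches between controllers.

We have not shown that the deadlocks attract trajectories. In Theorem 3(a) they are all saddles, so our bounds are compatible with convergence from almost every initial state. We also do not know whether Theorem 1 extends to dense tasks, or what the optimal bound is without (A2).

## Appendix

### A.1 The CBF-QP with a Speed Limit

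Add the constraint $|u|\le\alpha$ to (1). Take $\hat u_i=k_iO(g_i-p_i)$, where $O$ is a rotation through a fixed angle of magnitude less than $\pi/2$.

A pairwise constraint is redundant beyond the distance $R=2\alpha/\gamma+\sqrt{4\alpha^2/\gamma^2+D^2}$, so the law is local. It is semialgebraic and translation invariant. On $X_S$ the input $0$ is strictly feasible, so the unique minimizer is continuous. Speeds are bounded and $\dot h_{ij}\ge-\gamma h_{ij}$, which gives (A3).

For (A4), consider a cluster of $n$ robots with centroid $c$, and put $e=-Oc/|c|$. As $|c|\to\infty$, the differences $\hat u_i-k_i|c|e$ stay bounded. Since $0$ is feasible, $\hat u_i\cdot u_i\ge0$, and so $e\cdot u_i\ge-o(1)$.

For a robot maximizing $e\cdot p_i$, the input $\alpha e$ is feasible. Comparing costs gives $2\hat u_i\cdot u_i\ge2\alpha\,\hat u_i\cdot e-\alpha^2$, so $e\cdot u_i\ge\alpha-o(1)$. Hence $e\cdot\dot c\ge\alpha/(2n)$ for large $|c|$. Since $e\cdot c\le0$, this proves (A4).

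### A.2 Proofs of the Lemmas

**Proof of Lemma 1.** Tile the plane with half-open squares of side $D/2$. Each holds at most one robot. Call two squares adjacent if their distance is at most $R$. Each square has at most $\Delta$ adjacent squares, where $\Delta$ depends only on $R/D$.

Translate a connected configuration so that its first robot lies in a fixed square. The occupied squares are those visited by a walk of $2(n-1)$ steps from that square, so there are at most $\Delta^{2n}$ choices for them. There are $(n-1)!$ labelings and at most $2^{\Delta n}$ edge sets. Take $A_0=\Delta^22^\Delta$. The bound for all graphs follows from (2). ∎

**Proof of Lemma 2.** We use a bound of Basu, Pollack and Roy [16]. For $\ell$ polynomials of degree at most $d$ in $k$ real variables, the realizations of all their sign conditions have in total at most

$$\sum_{j\le k}\binom\ell j4^jd(2d-1)^{k-1}\le5^\ell(2d)^k$$

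connected components.

Fix a graph $\Gamma$ with degrees at most $K$. Let $Y\subseteq\mathbb R^{(2+q)n}$ be the set where $D<|p_i-p_j|\le R$ on every edge, and where each robot's component of $G_S$, computed from its $\Gamma$-neighbors, vanishes. No condition is placed on non-edges.

Each robot's condition comes from one of $K+1$ fixed semialgebraic sets, by substituting values for $\delta$, $v_i$, the goals and the parameters. Thus $Y$ is a union of sign conditions of $O(n)$ polynomials of bounded degree. It has at most $C^n$ components.

Let $x$ be a simple zero with $\Gamma(x)=\Gamma$. Near $x$, non-edges remain longer than $R$. Nearby points of $Y$ therefore have graph $\Gamma$ and are zeros of $G_S$. Hence $x$ is isolated in $Y$, which proves the first claim. The second follows from Lemma 1 with $A=CA_0$. ∎

**Proof of Lemma 3.**

*Generic zeros.* The map $F_S+\Phi_S$ is semialgebraic. It is therefore $C^1$ outside a closed semialgebraic set of lower dimension, whose image also has lower dimension [17]. By Sard's theorem, all zeros of $G_S$ are simple for almost every $v$.

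*A homotopy.* Let $J$ be the linear map that rotates every position through $90^\circ$ and sends every internal state to $0$. Put

$$
H_t=\begin{cases}(1-t)(F_S-v_S)-tx+\Phi_S,&0\le t\le1,\\[2pt]
-x+(t-1)Jx+\Phi_S,&1\le t\le2.\end{cases}
$$

Suppose $H_t(x)=0$, and let $B$ be a cluster of $x$. Apply the linear map $x\mapsto y_B$ to this equation. The term $\Phi_S$ drops out, because its forces are equal and opposite and act within clusters.

For $t<1$ we obtain $|\dot y_B-\frac t{1-t}y_B|\le N\delta$, where $\dot y_B$ is computed from $F_B$. If $N\delta$ is smaller than the constant $\eta$ of every subteam, (A4) bounds $y_B$. For $t\ge1$, taking the inner product with $y_B$ gives $y_B=0$. Clusters have diameter at most $NR$. So all zeros lie in one bounded set, independent of $t$, $v$ and small $\delta$.

Next take the inner product of the position components of $H_t(x)=0$ with $p$. The term $\Phi_S$ contributes $2\sum\varphi(h_{ij})|p_i-p_j|^2$. The other terms are bounded below, by (A3) and boundedness. Therefore

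$$\sum_{i<j}\varphi(h_{ij})\le M,\tag{3}$$

with $M$ independent of $t$, $v$ and small $\delta$. In particular, $h_{ij}\ge(M+\delta^{-1})^{-1}$. The zero set of the homotopy is thus compact in $X_S\times[0,2]$, so $-G_S$ and $-H_2$ have the same Brouwer degree.

Each $h_{ij}$ is rotation invariant, so $H_2\cdot Jx=\sum_i|p_i|^2$. For $|S|\ge2$ this is positive on $X_S$, and the degree is $0$. For $|S|=1$, the map $-H_2=\mathrm{Id}-J$ is linear with determinant $2$, and the degree is $1$. This proves (a).

*The limit.* Take $S=[N]$ and drop the subscript. Let $\delta_k\to0$, and let $x^k$ be zeros of the corresponding fields $G$, for any admissible $v^k$. Pass to a subsequence converging to some $\bar x$. By (3), both $\Phi$ and $F=v^k-\Phi$ are bounded along it. At $x^k$ we have

$$|\Phi|^2=\Phi\cdot v^k-\sum_{i<j}\varphi(h_{ij})\,\nabla h_{ij}\cdot F.$$

If $h_{ij}(\bar x)>0$, the corresponding term is eventually zero. Otherwise, (A3) gives $\liminf\nabla h_{ij}\cdot F\ge0$. By (3), it follows that $\Phi\to0$, and hence $F\to0$.

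Thus $\bar x$ is a rest state. Its non-edges are strict inequalities, so $\Gamma(x^k)\subseteq\Gamma(\bar x)$ for large $k$. This rules out any sequence of counterexamples to the first claim of (b), even with $R/4$ replaced by an arbitrary $\rho>0$.

The set of rest states is closed. It is bounded by (A4) with $\lambda=0$. For a regular task it is also discrete, and hence finite. Choose $\rho<R/4$ so that the closed $\rho$-ball about each rest state lies in $X_{[N]}$ and $F$ is injective on it. For small $\delta$, we have $\Phi=0$ on these balls. Each then contains at most one zero of $G$, which gives injectivity. ∎

**Proof of Lemma 4.** Put $b=|B|$ and $b'=|B'|$. Condition on $v$ and on the goals of $B'$. Write the goals of $B$ as $(t,t+w_2,\dots,t+w_b)$. By (A2), changing $t$ with $w$ fixed translates $Z_B$.

If a given pair of zeros is close, their first robots are within distance $(b+b')R$. This confines $t$ to a disk of that radius. Averaging over the pairs gives $\int\kappa\,dt\le\pi R^2(b+b')^2$ for each $w$.

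In each coordinate, the numbers $0,w_2,\dots,w_b$ must fit in an interval of length $L$. Splitting according to which of them is least shows that this set has volume $bL^{b-1}$. The density of $(t,w)$ is at most $L^{-2b}$, so

$$\mathbb E\,\kappa\le\pi R^2(b+b')^2(bL^{b-1})^2L^{-2b}\le\pi R^2(b+b')^4/L^2.\qquad∎$$

**Proof of Lemma 5.** By Lemma 2 and (2), a set $T$ of size $t$ has at most $A^tt!$ assemblies. For a fixed partition, the crowded fraction is at most the sum of $\kappa(B,B')$ over pairs of blocks. By Lemma 4 there is $A_1\ge A$ with

$$W_T\le A_1^tt!,\qquad \mathbb E\,W_T\le\pi R^2t^6A^tt!/L^2\le A_1^tt!/L^2.\tag{4}$$

Give each assembly the product of the signs of its members. The sum of these products over all assemblies of $T$ is

$$Q_T=\sum_{\mathcal P\in\Pi(T)}\prod_{B\in\mathcal P}I_B.$$

On $\mathcal E$, the zeros of $G_T$ are exactly the assemblies whose members are more than $R$ apart. Near such a zero, $G_T$ is the direct product of the fields $G_B$, so signs multiply. Every other assembly is crowded. Lemma 3(a) therefore gives $Q_T=1$ for $|T|=1$, and $|Q_T|\le W_T$ for $|T|\ge2$.

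Möbius inversion on the partition lattice [15] states that

$$I_S=\sum_{\mathcal P\in\Pi(S)}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{T\in\mathcal P}Q_T.$$

The partition into singletons contributes $(-1)^{n-1}(n-1)!$. So, on $\mathcal E$,

$$\big|I_S-(-1)^{n-1}(n-1)!\big|\le\sum_{|\mathcal P|<n}(|\mathcal P|-1)!\prod_{T\in\mathcal P,\ |T|\ge2}W_T.\tag{5}$$

In each product, apply the expectation bound in (4) to one factor and the deterministic bound to the others. The right side of (5) then has expectation at most

$$\frac{A_1^n}{L^2}\sum_{\mathcal P\in\Pi(S)}|\mathcal P|!\prod_{T\in\mathcal P}|T|!=\frac{A_1^n\,2^{n-1}n!}{L^2}.$$

The last sum counts orderings of $S$ cut into nonempty consecutive pieces. Take $A_2=2A_1$. ∎

### A.3 Proofs of Theorems 1 and 2

We first record three facts. Put $A_3=2A_2$. Since $|Z_B|\ge|I_B|$ and $2b\le2^b$, Lemma 5 and Markov's inequality give, for $|B|=b$,

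$$\Pr\big(\mathcal E\text{ and }|Z_B|<\tfrac12(b-1)!\big)\le A_3^b/L^2.\tag{6}$$

Second, a neighbor graph has at most $2^{KN}$ spanning subgraphs. By Lemmas 2 and 3(b), on $\mathcal E$,

$$\text{any }z\text{ zeros of }G_{[N]}\text{ yield at least }z/(2^KA)^N\text{ distinct graphs }\Gamma(\bar x).\tag{7}$$

Third, if $x$ is an uncrowded assembly, the clusters of $\bar x$ are its blocks. Each block stays connected, and different blocks stay more than $2R-R/2$ apart.

The conclusions of both theorems involve only the task. We may therefore prove them up to an extra failure probability $\Pr(\mathcal E^c)$ and then let $\delta\to0$.

**Proof of Theorem 1.** Part (a) is Lemma 1.

For (c), apply (6) and (7) with $B=[N]$. Except with probability at most $\pi R^2N^2/L^2$, the goals are pairwise more than $R$ apart. Every rest state with an edge is then a deadlock.

For (b), we use blocks of logarithmic size. Set

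$$n=\max\Big\{2,\Big\lfloor\frac{\log N}{2\log A_3}\Big\rfloor\Big\},\qquad m=\lfloor N/n\rfloor.$$

Then $n=\Theta(\log N)$, $A_3^{2n}\le A_3^4N$, and $m!\le N^{N/n}\le A_3^{4N}$. Fix sizes $b_1,\dots,b_m\in[n,2n)$ with sum $N$.

Call an ordered partition $(B_1,\dots,B_m)$ with these sizes *good* if

$$|Z_{B_k}|\ge\tfrac12(b_k-1)!\ \text{ for all }k,\qquad\sum_{k<l}\kappa(B_k,B_l)\le\tfrac12.$$

By (6), Lemma 4 and Markov's inequality, the probability that $\mathcal E$ holds and a given ordered partition is not good is at most

$$\varepsilon=\frac{mA_3^{2n}+\pi R^2m^2(4n)^4}{L^2}=O\Big(\frac{N^2\log^2N}{L^2}\Big).$$

Apply Markov's inequality again. With probability at least $\Pr(\mathcal E)-2\varepsilon$, the event $\mathcal E$ holds and at least half of the $N!/\prod b_k!$ ordered partitions are good.

At least half of the assemblies on a good partition are uncrowded. Each unordered partition is counted at most $m!$ times. The number of uncrowded assemblies obtained is therefore at least

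$$\frac1{4\,m!}\cdot\frac{N!}{\prod_kb_k!}\prod_k\frac{(b_k-1)!}2=\frac{N!}{4\,m!\prod_k2b_k}\ge\frac{N!}{4(2A_3^4)^N}.$$

By (7), they yield at least $C^{-N}N!$ graphs of rest states. Each of these rest states has $m$ clusters, all of size at least $2$ and diameter at most $2nR$.

Except with probability $O(N^2n^2/L^2)$, all goals are more than $(2n+2)R$ apart. At most one robot per cluster is then within $R$ of its goal. These rest states are therefore deadlocks, and $m=O(N/\log N)$. ∎

**Proof of Theorem 2.** The variables $I_B$ and $W_{[N]}$ are integers. Apply Lemma 5, Markov's inequality and a union bound over $B$. On $\mathcal E$, outside an event of probability at most $C^NN!/L^2$, we have:

- $I_B=(-1)^{|B|-1}(|B|-1)!$ for every $B$;
- $W_{[N]}=0$;
- the goals are pairwise more than $R$ apart.

Each partition $\mathcal P$ then carries at least $\prod_{B\in\mathcal P}(|B|-1)!$ uncrowded assemblies. Lemma 3(b) sends them to rest states with cluster partition $\mathcal P$, injectively if the task is regular. By (2), the partitions other than the one into singletons account for at least $N!-1$ assemblies. Their rest states have an edge, so they are deadlocks. ∎

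### A.4 Proof of Theorem 3

*The law.* Put $R_0=\min\{R,3D/2\}$ and $r_{ij}=|p_i-p_j|$. Define

$$
F_S=-\nabla V_S,\qquad V_S=\tfrac12\sum_i|p_i-g_i|^2+\sum_{i<j}\psi(r_{ij}),\qquad
\psi(r)=\frac{\max\{0,R_0-r\}^3}{r-D}.
$$

On $(D,\infty)$, the function $\psi$ is $C^2$, convex and nonincreasing. Conditions (A1) and (A2) are clear.

Write $\bar g_S$ for the mean goal of $S$. The centroid satisfies $\dot c=\bar g_S-c$, which gives (A4). We also have

$$\sum_ip_i\cdot u_i=-\sum_ip_i\cdot(p_i-g_i)-\sum_{i<j}r_{ij}\psi'(r_{ij}).\tag{8}$$

On bounded sets, this is bounded below and tends to $+\infty$ at contact. Hence (A3) holds, and no rest state has a contact. The set of rest states does not depend on the declared sensing range, so we may assume $R=R_0$.

Take $v=0$. The zeros of $F_S$ and $G_S$ lie in a bounded set independent of small $\delta$. By (8) and $p\cdot\Phi_S\ge0$, they also stay uniformly away from contact. So, for small $\delta$, the two fields have the same zeros and agree near them.

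*The tasks.* Choose $a_1,\dots,a_N\in(0,1)$ and $\sigma>0$ so that the means of the $a_i$ over any two disjoint nonempty sets differ by at least $3\sigma$. For a small $\tau\in(0,\sigma]$, consider the tasks with $|g_i-(a_iL,L/2)|\le\tau L$ for all $i$. They have probability $c_N=(\pi\tau^2)^N$. They satisfy $|\bar g_T-\bar g_{T'}|\ge\sigma L$ for disjoint nonempty $T,T'$.

*Connected zeros are chains.* Let $p$ be a connected zero of $F_B$, with $b=|B|\ge2$. Put $w_{ij}=-\psi'(r_{ij})/r_{ij}\ge0$. Then

$$p_i-g_i=\sum_{j\ne i}w_{ij}(p_i-p_j).\tag{9}$$

Summing over $B$ shows that the centroid is $\bar g_B$. Now sum over a nonempty proper subset $T$. For large $L$, the left side has norm at least

$$\frac{|T|(b-|T|)}b\,|\bar g_T-\bar g_{B\setminus T}|-N^2R\ge\frac{\sigma L}3.$$

So some edge leaving $T$ has $w_{ij}\ge w_*:=\sigma L/(3N^2R)$. Call such edges *heavy*. Since $T$ was arbitrary, the heavy edges connect $B$.

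Let $\zeta_i$ be the height of $p_i$ above the centroid. Multiply the vertical component of (9) by $\zeta_i$ and sum over $i$. This gives

$$\sum_{i<j}w_{ij}(\zeta_i-\zeta_j)^2\le N^2R(NR+2\tau L).$$

Choose $\tau$ small and then $L$ large. Every heavy edge then has $|\zeta_i-\zeta_j|\le D/(10N)$, so all heights are within $D/10$ of each other.

Any two robots are consequently more than $0.9D$ apart horizontally. Since $R\le1.5D$, only horizontally consecutive robots can be neighbors. The graph is therefore a path, and all its edges are heavy.

*All chains have the same sign.* Let $e_{ij}$ be the unit vector along an edge. The Hessian of $V_B$ is the quadratic form

$$\sum_i|\xi_i|^2+\sum_{\text{edges }ij}\Big[\psi''(r_{ij})\big(e_{ij}\cdot(\xi_i-\xi_j)\big)^2-w_{ij}\big(e_{ij}^\perp\cdot(\xi_i-\xi_j)\big)^2\Big].$$

It is positive definite on the $(b+1)$-dimensional space where every edge difference is parallel to its edge.

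Consider next the $(b-1)$-dimensional space where $\xi$ vanishes at one end of the path and every edge difference is perpendicular to its edge. There $\sum_i|\xi_i|^2\le N^2\sum_{\text{edges}}|\xi_i-\xi_j|^2$, so the form is negative definite once $w_*>N^2$.

The zero is therefore simple, with sign $(-1)^{b-1}$. The same holds for $b=1$, where the only zero is the goal.

*The count.* Connected zeros of disjoint subteams are at least $\sigma L-2NR>2R$ apart. Hence every $W_T$ vanishes and all zeros are simple. Inequality (5) uses only simplicity and the sign sums of Lemma 3(a), so it gives $I_B=(-1)^{b-1}(b-1)!$. Since all signs agree, $|Z_B|=(b-1)!$. By (2), there are exactly $N!$ zeros, one of which is $g$. This proves (a).

*Cancellation.* We use Hopf's classical argument [18]. The space $X_{[N]}$ is connected, because any path of configurations of distinct points can be dilated until it is collision-free. So $X_{[N]}\setminus\{g\}$ is a connected manifold of dimension at least four. It contains a smoothly embedded closed ball with all the deadlocks in its interior.

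The signs of the deadlocks sum to $-1$. By Hopf's degree theorem, the field on the boundary sphere is homotopic, through nonvanishing fields, to an invertible linear map in the coordinates of the ball. Use this homotopy on an outer shell and the linear map inside. The new field has exactly one zero in the ball, and that zero is simple. ∎

### A.5 Proof of Theorem 4

The upper bound is Lemma 1 with $R=D$. For the lower bound we use the force equilibrium condition of [1]. At a safe state, (1) returns $u_i=0$ exactly when $g_i-p_i$ is a nonnegative combination of the vectors $p_j-p_i$ with $h_{ij}=0$.

Relabel the robots so that the given path is $1,2,\dots,N$. Write $\operatorname{unit}(w)=w/|w|$ and $e=\operatorname{unit}(g_1-g_N)$. Choose $a$ in the open segment from $g_N$ to $g_1$ so that $a+(i-1)De\ne g_i$ for every $i$. For small $\tau$ and $\epsilon\ge0$, define recursively

$$
\begin{aligned}
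p_1&=a+\tau e^\perp, & d_1&=\operatorname{unit}(g_1-p_1),\\
p_{i+1}&=p_i+Dd_i, & d_i&=\operatorname{unit}\big(d_{i-1}+\epsilon(g_i-p_i)\big)\quad(1<i<N).
\end{aligned}
$$

At $\tau=\epsilon=0$ this is a straight chain. By continuity, the following hold for all small $\tau$ and $\epsilon$:

- nonconsecutive robots are more than $D$ apart;
- no robot is at its goal;
- $d_{N-1}\cdot(g_N-p_N)<0$.

Robot $1$ is at rest by the choice of $d_1$. For $\epsilon>0$ and $1<i<N$, we have $\epsilon(g_i-p_i)=\lambda_id_i-d_{i-1}$ with $\lambda_i>0$. Each inner robot is therefore at rest too.

Robot $N$ is at rest if $\beta(\tau,\epsilon)=\det(d_{N-1},\,g_N-p_N)$ vanishes. With $e^\perp$ the counterclockwise normal, direct calculation gives

$$\beta(\tau,0)=-\tau\,\frac{|g_1-g_N|}{|g_1-p_1|}.$$

Fix a small $\tau_0>0$. For sufficiently small $\epsilon>0$, the values $\beta(\pm\tau_0,\epsilon)$ have opposite signs. The intermediate value theorem gives a zero of $\beta$, and hence the required system deadlock. There are $N!/2$ labeled paths. ∎
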